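# Belief Tracking Saves at Most a Quarter of the Energy at a Given Mean Delay over Identical Positively Correlated Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A secondary user (SU) can save energy by sleeping, and can limit its delay by sending a packet over a costly dedicated channel when the sensed licensed channel is busy. Habachi, Hayel and El-Azouzi report that their belief-based policy costs up to 50% less per packet than memoryless policies with the same mean delay. Those memoryless policies never sleep. We determine the largest saving that remains once they may sleep. We consider a saturated SU with perfect sensing and any number $N$ of independent, identical, nonnegatively correlated Markov channels. We show that every policy is matched in mean delay, at no more than $4/3$ of its cost per packet, by a round robin policy that keeps no belief. A one-channel example shows that $4/3$ cannot be lowered, so the largest saving is 25%. No such constant exists for the cost per slot under a hard deadline, where the ratio can be $\Omega(\log N/\log\log N)$.

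## I. Introduction

In opportunistic spectrum access, an SU transmits on licensed channels that primary users leave idle. Looking for an idle channel consumes energy, and waiting for one delays packets. This tradeoff is usually modeled as a partially observable Markov decision process (POMDP). Its state contains a belief for each channel, so the state space grows exponentially with the number of channels. It is therefore useful to know how much the beliefs can save.

Habachi, Hayel and El-Azouzi [1] add a delay penalty and a dedicated channel to this model and derive threshold policies for one channel. They compare these numerically with the memoryless policies MP-$j$, which sense in every slot and use the dedicated channel after $j$ failures. At equal mean delay they report a cost reduction of up to 50%. This figure combines the effect of sleeping with the effect of tracking beliefs. We separate the two.

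The closest earlier guarantees concern throughput. In [2], the authors showed that sensing the channel most likely to be idle amounts to round robin when the channels are identical and positively correlated. In [3], this rule was proved to maximize throughput when sensing is free. Guha, Munagala and Shi [4] showed that, for one channel with a sensing charge, it is optimal to sense again after a success and to wait a fixed time after a failure. They also gave a $(2+\epsilon)$-approximation of the reward for non-identical channels. Li and Neely [5] bounded the throughput of round robin by ignoring the time spent on idle channels. We use ideas from [4] and [5] below.

An approximation of the throughput does not bound the cost at a given delay. Any lost throughput must be carried by the dedicated channel, whose price is arbitrary. We therefore have to match the licensed throughput exactly, even close to its maximum, while controlling the number of sensings. Our contributions, all for identical and nonnegatively correlated channels, are:

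- We bound the licensed throughput of every policy in terms of its rate of failed sensings.
- We show that a belief-free policy matches the mean delay of any policy at no more than $4/3$ of its cost per packet, for every $N$.
- We show that $4/3$ is the best constant, by an example with one channel.
- Under a hard deadline and with no delivery reward, we construct instances where beliefs reduce the cost per slot by a factor $\Omega(\log N/\log\log N)$.

**Table I: Table of symbols**

| Symbol | Meaning |
|---|---|
| $\alpha,\beta$ | probability of an idle slot after an idle slot, and after a busy slot |
| $c_s,P_p,P_{3G}$ | costs of sensing, licensed transmission and dedicated transmission |
| $y,z,u$ | rates of successes, failures and dedicated transmissions |
| $D,C$ | mean delay and cost per packet |

Section II describes the model and Section III gives throughput bounds. Section IV establishes the constant $4/3$, and Section V treats deadlines. Section VI returns to the parameters of [1]. The proofs are in the Appendix.

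## II. Cognitive radio network model

There are $N$ independent stationary two-state Markov channels. Each is idle with probability $\alpha$ after an idle slot and $\beta$ after a busy slot. We assume throughout that $0<\beta\le\alpha<1$, and we write
$$r=\alpha-\beta,\qquad \pi=\frac{\beta}{1-r},\qquad q=1-\pi,\qquad \rho=\frac{\pi}{q},\qquad \kappa=-\ln r .$$
Given the observations of the SU, the channels remain independent. A channel last observed $g$ slots ago is busy with probability
$$q(1+\rho r^g)\ \text{ if it was seen busy},\qquad q(1-r^g)\ \text{ if it was seen idle}. \tag{1}$$

As in [1], the SU always holds one packet. Its delay starts at 1 and increases in each slot until it is sent. In each slot the SU sleeps or senses one channel at cost $c_s\ge0$. If that channel is idle (a *success*), the packet is sent on it at cost $P_p\ge0$. If it is busy (a *failure*), the SU keeps the packet or sends it on the dedicated channel at cost $P_{3G}=P_p+\Delta$, where $\Delta\ge0$.

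## III. Policies and throughput bounds

*1) Policies.* A general policy may use the whole history, may randomize, and may sense any channel.

A *belief-free* policy chooses channels by round robin: it stays after a success and moves to the next channel after a failure. Each packet draws a finite or infinite schedule $t_1<t_2<\cdots$ from a fixed distribution, independently of the past. The SU senses at these delays until it succeeds. If the last sensing of a finite schedule fails, it uses the dedicated channel. Only the index of the current channel is carried from one packet to the next. The policy MP-$j$ has the schedule $1,\dots,j$.

*2) Delay and cost.* An *operating point* $(y,z,u)$ of a policy is a limit point of the expected numbers per slot of successes, failures and dedicated transmissions, as the horizon grows. We require $y+u>0$. Each sensing succeeds with conditional probability in $[\beta,\alpha]$, so $y,z>0$. Also $u\le z\le1-y$. The mean delay and the cost per packet are
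$$D=\frac1{y+u},\qquad C=c_s+P_p+\frac{c_s(z-u)+\Delta u}{y+u}. \tag{2}$$
As in [1], this combined sensing and transmission cost is our measure of energy. We set
$$w=1-y,\qquad G=1/w,\qquad k=w/z .$$

*3) Bounds for every policy.* Let $S$ be the piecewise linear function with $S(n)=\sum_{i=0}^{n-1}r^i$ at integers $n\ge0$. It is concave and 1-Lipschitz. For $r>0$ we have $S(x)\le(1-r^x)/(1-r)$, and we define the decreasing, log-convex function
$$F(a)=(1+\rho r^a)^N,\qquad a\in\mathbb R .$$

**Lemma 1.** *Every operating point satisfies*
$$y\le\rho z\,S\!\left(\frac{N-y}{z}\right), \tag{3}$$
*and, if $r>0$,*
$$G\le\int_0^1F\!\left(Nks-\tfrac12\right)ds. \tag{4}$$

*Proof.* See Appendix A.

Inequality (3) is the flow-balance bound behind the linear program of [4]. It treats the channels separately. Inequality (4) accounts for the slots in which all channels are busy together, which matter near the maximum throughput.

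*4) Paced policies.* The *paced policy* with parameters $p\in[0,1]$ and $m\ge1$ senses at delay 1. After each failure it uses the dedicated channel with probability $p$. Otherwise it senses again $\lfloor m\rfloor$ or $\lceil m\rceil$ slots later, with mean $m$. It uses round robin and independent random choices, so it is belief-free.

A *visit* to a channel consists of zero or more successes, one failure, and the sleep that follows. The gaps $K_1,K_2,\dots$ from a failure to the next sensing are independent copies of a variable $K$. The gap is 1 after a dedicated transmission.

**Lemma 2.** *Under a paced policy, the long-run mean number $\eta$ of successes per visit exists and satisfies*
$$\eta\ge\rho\,\mathbb E S(K_1+\dots+K_N). \tag{5}$$
*If $r>0$ and $\ell$ is a real number with $r^\ell\le r^{\mathbb EK}(1-\kappa\eta/2)$, then*
$$1+\frac{\eta}{\mathbb EK}\ge F\!\left(\frac12\left[\frac{\mathbb EK^2}{\mathbb EK}+(N-1)\ell-1\right]\right). \tag{6}$$

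*Proof.* See Appendix B.

## IV. The value of beliefs at a given mean delay

The main step is to match the licensed throughput of an arbitrary policy with few additional sensings.

**Lemma 3.** *Fix an operating point. Let $v$ be the largest number in $[0,w-u]$ such that*
$$v\,(3-u/y)\le y+4z-3u. \tag{7}$$
*Take $p=u/(u+v)$ and $m=(w-u)/v$, with $m=1$ if $v=w-u$. Then the paced policy satisfies $(u+v)\eta\ge y$.*

*Proof.* See Appendix C.

**Proposition 1.** *Let $N\ge1$. For every operating point of every policy, with mean delay $D$ and cost $C$, there is a belief-free policy with*
$$D'\le D,\qquad C'-P_p\le\tfrac43\,(C-P_p).$$
*In particular $C'\le\frac43C$.*

*Proof.* See Appendix D.

The belief-free policy is either MP-1 or the paced policy of Lemma 3. Two numbers describe it, whatever the number of channels. The competing policy is not restricted to the channel choice rule of [1].

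**Proposition 2.** *Let $N=1$, $c_s=P_{3G}=1$, $P_p=0$, $\alpha=1-\delta$ and $\beta=\delta^2/(1-\delta)$, where $0<\delta<1/2$. Belief threshold policies achieve costs arbitrarily close to $3/2$. Every belief-free policy has cost at least $2-\delta$, whatever its mean delay.*

*Proof.* See Appendix E.

In this example the SU should sense at once after a licensed transmission and sleep after a dedicated one. A belief-free policy cannot tell the two situations apart.

**Corollary 1.** *Over all $N$ and all parameters of Section II, the supremum of the relative saving against the best belief-free policy with no larger mean delay is exactly 25%.*

## V. The value of beliefs under a hard deadline

We now require every packet to be sent by delay $d$, and we consider the cost per slot
$$J=c_s(y+z)+P_py+P_{3G}u .$$
This is the negative of the average reward in [1] when there is no delivery reward and the only delay penalty is the deadline.

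**Proposition 3.** *For every sufficiently large $N$, there are parameters as in Section II, a deadline $d$, and a round robin policy with cost $J^*$, such that every belief-free policy meeting the deadline has*
$$J\ge\frac{\ln N}{80\ln\ln N}\,J^* .$$

*Proof.* See Appendix F.

The better policy uses the channel choice rule of [1] and stops sleeping for a while after each failure. Long periods in which every channel is busy are rare, and most of them are preceded by failures of earlier packets. A belief-free policy cannot use this warning, so it must sense often all the time.

## VI. Numerical illustrations

We evaluate the one-channel parameters of [1]: $\alpha=0.15$, $\beta=0.1$, $P_p=100$ and $P_{3G}=800$. Then $\pi=2/19$ and $\Delta=700$. The policy MP-$j$ has $y=\pi$ and $y+z=1$. Its cost is therefore $P_{3G}+(c_s-\pi\Delta)D$, and $D\to9.5$ as $j\to\infty$. Two sensing costs appear in the text of [1].

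*Sensing cost 200.* The cost of MP-$j$ tends to 2000. Consider the belief-free policy that senses once per packet, at a random delay with mean $D$. Its sensing times are independent of the channel, so its cost is $P_{3G}+c_s-\pi\Delta\approx926$. Sleeping alone thus saves more than 50% for large $j$.

*Sensing cost 50.* For any policy, $C=P_{3G}-D\,[\Delta y-c_s(y+z)]$. Each sensing contributes $\Delta\lambda-c_s$ to the bracket in expectation, where $\lambda\ge\beta$ is the current idle probability. This contribution is always positive and $\mathbb E\lambda=\pi$, so sensing in every slot maximizes the bracket. For these parameters, no policy improves on MP-$j$ at the same mean delay.

## VII. Conclusion and perspectives

For identical, nonnegatively correlated channels and a constraint on the mean delay, solving the POMDP saves at most a quarter of the cost per packet over belief-free policies. This bound is sharp. Under a hard deadline, the gain in cost per slot can grow without bound with $N$.

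We have not determined the best constant for a fixed $N\ge2$, nor an upper bound matching Proposition 3. Non-identical channels and sensing errors also remain open.

## Appendix

### A. Proof of Lemma 1

Let $Y$ and $Z$ count the successes and failures in $T$ slots. We use twice the following fact. If $\Psi$ is concave and nondecreasing with $\Psi(0)=0$, then $(n,x)\mapsto n\Psi(x/n)$ is concave and nondecreasing in both variables.

Consider pairs of consecutive observations of the same channel. The numbers of idle-to-busy and busy-to-idle pairs differ by at most $N$. By (1), the expected number of the former is at least $q(1-r)(\mathbb EY-N)$. The expected number of the latter is $\pi(1-r)\,\mathbb E\sum S(g)$, where $g$ runs over the lengths of the pairs that start with a failure. There are at most $Z$ such pairs, of total length at most $NT-Y$. Jensen's inequality and passage to the limit give (3).

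For (4), let $W_t$ be $q^{-N}$ times the conditional probability that all channels are busy in slot $t$, given the observations through slot $t$. Under every policy,
$$\mathbb EW_t=1, \tag{8}$$
and $W_t=0$ in a slot with a success.

For each channel $i$, split the other $T-Y$ slots into runs, starting a new run at each failure on channel $i$. Number the slots of each run $0,1,2,\dots$, and let $a_i(t)$ be the number given to slot $t$. By (1) and the AM–GM inequality,
$$W_t\le\prod_{i=1}^N\bigl(1+\rho r^{a_i(t)}\bigr)\le\frac1N\sum_{i=1}^NF(a_i(t)).$$
Put $\Psi(x)=\int_0^xF(a-\frac12)\,da$. Since $F$ is convex, $\sum_{a<n}F(a)\le\Psi(n)$. There are at most $Z+N$ runs, of total length $N(T-Y)$. Hence
$$T\le\frac1N\,\mathbb E\left[(Z+N)\,\Psi\!\left(\frac{N(T-Y)}{Z+N}\right)\right].$$
Jensen's inequality gives $1\le(z/N)\Psi(Nk)$ in the limit, which is (4). ∎

### B. Proof of Lemma 2

Let $H_n$ be the number of successes in visit $n$. For $n>N$, the channel of this visit was last seen busy
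$$L_n=K_{n-N}+\sum_{j=1}^{N-1}(H_{n-j}+K_{n-j})$$
slots before the visit begins. Set $L_n=\infty$ for $n\le N$. Then
$$\Pr(H_n\ge i\mid\text{past})=\pi(1-r^{L_n})\,\alpha^{i-1},\qquad i\ge1. \tag{9}$$

The last $N$ pairs $(H_n,K_n)$ form a Markov chain. From any state, and whatever the gaps, the next $N$ visits have no success with probability at least $q^N$. The chain is therefore uniformly ergodic. The tails in (9) are uniformly geometric, so the long-run averages below exist. Since $1-\alpha=q(1-r)$, we have $\mathbb EH_n=\rho\,\mathbb ES(L_n)$, which gives (5).

Given $H_n\ge1$, the variable $H_n$ is geometric. Using $\alpha\ge r$,
$$1-\mathbb Er^{H_n}=\frac{(1-r)(1-\alpha)}{1-\alpha r}\,\mathbb EH_n\le\frac{1-r}{1+r}\,\mathbb EH_n\le\frac\kappa2\,\mathbb EH_n .$$
Together with $\mathbb Er^K\ge r^{\mathbb EK}$, this gives $\lim_n\mathbb Er^K\,\mathbb Er^{H_n}\ge r^\ell$.

At the failure of visit $n$, the last observations of the channels have ages
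$$a_j=\sum_{i=0}^{j-1}(H_{n-i}+K_{n-i-1}),\qquad 0\le j<N .$$
These ages are independent of $K_n$. The visit contributes $\sum_{i=0}^{K_n-1}\prod_j(1+\rho r^{i+a_j})$ to $\sum_tW_t$.

Generate each $H_n$ from (9) by the quantile transform of an independent uniform variable. By induction, every $H_n$ is a nondecreasing function of the uniform variables and the gaps. Harris's inequality [6], [7] states that nonnegative nonincreasing functions $f_j$ of independent variables satisfy $\mathbb E\prod f_j\ge\prod\mathbb Ef_j$. We apply it to the product over $j$, and then to the factors of each $r^{a_j}$.

By (8), the long-run contribution per visit equals the mean length of a visit. Thus
$$\eta+\mathbb EK\ge\mathbb E\sum_{i=0}^{K-1}\prod_{j=0}^{N-1}(1+\rho r^{i+j\ell})\ge\mathbb E\sum_{i=0}^{K-1}F\!\left(i+\frac{(N-1)\ell}2\right),$$
where the last step uses log-convexity. The weights $\Pr(K>i)/\mathbb EK$ form a distribution with mean $(\mathbb EK^2/\mathbb EK-1)/2$. Dividing by $\mathbb EK$ and applying Jensen's inequality gives (6). ∎

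### C. Proof of Lemma 3

Write $z'=u+v$, so that $\mathbb EK=w/z'$.

Suppose first that $v=w-u$. The paced policy is then round robin without sleep. By [3, Theorem 1], for $\alpha\ge\beta$ this rule maximizes the expected number of successes over any finite horizon. The comparison covers policies that sleep, since they can be imitated by sensing and ignoring the result. Thus $\eta/(1+\eta)\ge y$, which is the claim.

From now on $v<w-u$. Then $v$ is at least every nonnegative solution of (7).

**Step 1: three lower bounds on $v$.** We show that $v$ is at least each of
$$v_1=\frac{y+4z}3-u,\qquad v_2=z+\Bigl(1-\frac uz\Bigr)\frac{y+z}3,\qquad v_3=\frac{z(w-u)}{w^2}.$$

Clearly $v_1$ satisfies (7). Hence $v_1<w-u$, that is,
$$y+z<3/4. \tag{10}$$
In particular $1<G<4$ and $z<3/4-y\le w^2$.

For $v_2$, inequality (7) reduces to $u\,(y/z+v_2/y-2)\ge0$. This holds because $v_2\ge z$.

For $v_3$, inequality (7) is affine in $z$ when $y$ and $u$ are fixed. It suffices to check $z=w^2$ and $z=u$. At $z=w^2$ we have $3(v_1-v_3)=(2y-1)^2\ge0$. At $z=u$, put $\xi=u/y$. The inequality becomes
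$$\xi(3-\xi)(w-u)\le(1+\xi)w^2 .$$
It is trivial for $\xi\ge3$. Otherwise it follows from $(3-\xi)(1+\xi)\le4$ and
$$4\xi(w-u)=4\xi\bigl((1+\xi)w-\xi\bigr)\le(1+\xi)^2w^2 .$$

**Step 2: two simple cases.** If $N=1$, then (5), the properties of $S$, the bound $v\ge z$ and (3) give
$$z'\eta\ge\rho\Bigl[u+vS\Bigl(\frac{w-u}v\Bigr)\Bigr]\ge\rho vS(w/v)\ge\rho zS(w/z)\ge y.$$
If $r=0$, then $\eta=\rho$ and $z'\eta\ge\rho z\ge y$. We now assume $N\ge2$ and $r>0$.

**Step 3: bounds on the gaps.** Define
$$A=\frac{\mathbb EK^2}{k\,\mathbb EK},\qquad B=\frac{\mathbb EK}k=\frac z{z'},\qquad \zeta=B(G-1)=\frac{y}{kz'},$$
$$\sigma_0=\frac{A+(N-1)B}N,\qquad \sigma=\sigma_0+\frac{(N-3/4)\,\zeta}{2N}.$$
A variable on two consecutive positive integers with mean $m$ has second moment at most $9m^2/8$. Hence $\mathbb EK^2/\mathbb EK\le9m/8$. Step 1 and (10) then give
$$A\le\frac98\min\Bigl\{\frac z{v_2},\frac1G\Bigr\},\qquad B\le\frac{3z}{y+4z}\le1-\frac G4\le\frac1G,\qquad \zeta\le\frac9{16}. \tag{11}$$

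We have $\sigma=\frac2N\sigma_1+(1-\frac2N)\sigma_2$, where
$$\sigma_1=\frac A2+\frac{3+5G}{16}B,\qquad \sigma_2=\frac{1+G}2B .$$
By (11),
$$\sigma_1\le\frac9{16G}+\frac{(4-G)(3+5G)}{64},\qquad \sigma_2\le\frac{(4-G)(1+G)}8\le\frac{25}{32}.$$
The bound on $\sigma_1$ decreases on $[1,4]$. It is below $0.848$, $0.809$, $0.688$ and $0.469$ at $G=1.25$, $1.4$, $2$ and $3$ respectively.

For $G\le1.25$ we use instead
$$\sigma_1\le\frac{9z}{16v_2}+\frac{3+5G}{16}\cdot\frac z{u+v_2}.$$
The right side is convex in $u\in[0,z]$. At $u=0$ it is at most $(4-G)(12+5G)/64\le51/64$. At $u=z$ it equals $(21+5G)/32<0.852$.

It follows that $\sigma\le\bar\sigma$, with $\bar\sigma$ given in Table II. The remaining columns are used in Step 5.

**Table II: Constants for Steps 3 and 5**

| Range of $G$ | $\bar\sigma$ | $M$ | $M\max X\le$ | $-\int X\ge$ | $\int X^2\le$ |
|---|---|---|---|---|---|
| $(1,1.4]$ | 0.852 | 0.337 | 0.240 | 0.0275 | 0.1228 |
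| $(1.4,2]$ | 0.809 | 0.694 | 0.462 | 0.0535 | 0.1185 |
| $(2,3]$ | 0.750 | 1.099 | 0.665 | 0.0880 | 0.1151 |
| $(3,4)$ | 0.500 | 1.387 | 0.514 | 0.2200 | 0.1280 |

Put $g=G(1-y/N)\ge1$. We also have
$$\sigma_0\,g\le1. \tag{12}$$
For $y\ge1/8$ this follows from $\sigma_0\le(1+\frac1{8N})/G$. For $y<1/8$ it follows from $\sigma_0\le0.852$ and $g<8/7$.

Finally let $\tau=\kappa Nk$. Let $h(x)=(1-e^{-x})/x$, which is convex and decreasing.

**Step 4: the case $\tau\ge1.26$.** The sum $L=K_1+\dots+K_N$ satisfies $\mathbb EL^2/\mathbb EL=\sigma_0Nk$. Jensen's inequality under the size-biased law of $L$ gives
$$\mathbb E(1-r^L)=\kappa\,\mathbb E[L\,h(\kappa L)]\ge\kappa\,\mathbb EL\;h(\sigma_0\tau).$$
By (5), (12) and (3),
$$z'\eta\ge\frac{\rho z}{1-r}\,g(1-e^{-\tau/g}),\qquad y\le\frac{\rho z}{1-r}\,(1-e^{-g\tau}).$$

It remains to show that $g(1-e^{-\tau/g})/(1-e^{-g\tau})\ge1$ for all $g\ge1$. This ratio equals 1 at $g=1$. The derivative of its logarithm with respect to $\ln g$ is
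$$1-\frac1{1+Q(\tau/g)}-\frac1{1+Q(g\tau)},\qquad Q(x)=\frac{e^x-1-x}{x}.$$
The power series of $Q$ has nonnegative coefficients. The Cauchy–Schwarz inequality therefore gives $Q(\tau/g)Q(g\tau)\ge Q(\tau)^2$. Since $e^{1.26}>3.52$, we have $Q(\tau)\ge1$. The derivative is thus nonnegative, and $z'\eta\ge y$.

**Step 5: the case $\tau<1.26$.** Suppose that $z'\eta<y$. Then
$$\frac{\kappa\eta}2<x:=\frac{\tau\zeta}{2N}\le\frac{0.355}N,\qquad -\ln(1-x)\le x+\frac{x^2}{2(1-x)}\le x\Bigl(1+\frac1{4N}\Bigr).$$
So Lemma 2 applies with $\ell=k\bigl[B+\frac\zeta2(1+\frac1{4N})\bigr]$. Since $(N-1)(1+\frac1{4N})\le N-\frac34$, it gives
$$G>1+\frac\eta{\mathbb EK}\ge F(a^*),\qquad a^*=\frac{\bar\sigma Nk-1}2. \tag{13}$$

Let $\omega=N\rho r^{a^*}/(1+\rho r^{a^*})$. Then $\omega\le\ln F(a^*)<\ln G\le M$, with $M$ from Table II. By (4) and $1+t\le e^t$,
$$G\le F(a^*)\,I(\omega,\tau),\qquad I(\omega,\tau)=\int_0^1\exp\Bigl(\omega\bigl(e^{\tau(\bar\sigma/2-s)}-1\bigr)\Bigr)ds .$$
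The function $I$ is convex in each nonnegative variable, and equals 1 when either variable is zero. To contradict (13), it therefore suffices to prove $I(M,1.26)\le1$.

Let $X(s)=e^{1.26(\bar\sigma/2-s)}-1$ and $b=e^{0.63\bar\sigma}$. On $[0,1]$,
$$\max X=b-1,\qquad \int X=b\,h(1.26)-1,\qquad \int X^2=b^2h(2.52)-2b\,h(1.26)+1 .$$
Here $h(1.26)\approx0.568529$ and $h(2.52)\approx0.364897$. These formulas give the last three columns of Table II.

Since $e^t\le1+t+0.64\,t^2$ for $t\le2/3$,
$$I(M,1.26)\le1+M\Bigl(\int X+0.64\,M\int X^2\Bigr).$$
In the four rows, $0.64M\int X^2$ is at most $0.0265$, $0.0527$, $0.0810$ and $0.1137$. Each of these is smaller than $-\int X$, which gives the contradiction. ∎

### D. Proof of Proposition 1

Take the paced policy of Lemma 3 and put $\hat y=(u+v)\eta\ge y$. Averaging over visits gives
$$D_1=\frac{\hat y+w}{\hat y+u}\le D,\qquad C_1=c_s+P_p+\frac{c_sv+\Delta u}{\hat y+u},$$
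where the inequality uses $u\le w$. The policy MP-1 has delay $1\le D$ and cost at most $c_s+P_p+\Delta$.

Let $C'$ be the smaller of the two costs, and let $\mu=\min\{c_sv,\Delta y\}$. By (2),
$$(y+u)(C'-C)\le\mu-c_s(z-u).$$
The right side of (7) is positive and $0\le\mu\le c_sv$. Hence $\mu(3-u/y)\le c_s(y+4z-3u)$. Also $\mu u/y\le\Delta u$. Adding these two inequalities gives
$$3\bigl[\mu-c_s(z-u)\bigr]\le c_s(y+z)+\Delta u=(y+u)(C-P_p).$$
Thus $C'-C\le(C-P_p)/3$. ∎

### E. Proof of Proposition 2

Here $\pi=\delta$ and $\rho=1-r=\delta/(1-\delta)$. Formula (2) becomes $C=1+z/(y+u)$.

Consider the policy that senses whenever the idle probability is at least $\pi(1-r^n)$, and uses the dedicated channel at every failure. It senses one slot after a success and $n$ slots after a failure. It has $u=z$ and $y/z=\rho S(n)=1-r^n$. Its cost $1+1/(2-r^n)$ tends to $3/2$.

Now take any belief-free policy, and let $\varepsilon=\mathbb E(1-r^{t_1})\ge1-r$. The first sensing delay is independent of how the previous packet was sent. Balancing the idle-to-busy and busy-to-idle pairs as in Appendix A gives
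$$q\varepsilon y\le\pi\varepsilon u+\pi(z-u).$$
Since $\rho/\varepsilon\le1$, we get $y\le\rho u+z-u$. Hence $y+u\le(1+\rho)z=z/(1-\delta)$, and $C\ge2-\delta$. ∎

### F. Proof of Proposition 3

Take
$$\kappa=N^{-3},\qquad d=N^3,\qquad c_s=1,\qquad P_p=0,\qquad P_{3G}=\frac{q^{-N}r^{-Nd}}{\ln N}.$$
The numbers $r=e^{-\kappa}$ and $q$ determine $\alpha$ and $\beta$. We fix a large $N$ and then take $q$ small. All $o(1)$ terms refer to $q\to0$ and are uniform over policies. Every policy has $z\le Nq$.

**The policy that uses beliefs.** Let $L=\lceil2\ln(1/q)/\kappa\rceil$ and $s^*=\lfloor N^2\ln N\rfloor$. Call a packet *calm* if no failure occurred in the $L$ slots before it. A calm packet first senses at delay $s^*$, and any other packet at delay 1. The SU then senses in every slot by round robin, and uses the dedicated channel only at delay $d$.

Calm packets occur at rate at most $1/s^*$. Apart from their first sensings, every sensing is within $L$ slots after a failure. The sensing rate is therefore at most $1/s^*+o(1)$.

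By (1), a calm packet other than the first uses the dedicated channel with probability at most
$$q\kappa s^*\,(q+q^2)^{N-1}(q+\pi r^N)^{d-s^*-N+1}.$$
These transmissions cost at most $e^{1/N}/(N^2\ln N)+o(1)$ per slot.

For the other packets, consider the slots that end a string of $N$ failures in consecutive slots. In such a slot all channels are busy with conditional probability at least $r^{N^2}=e^{-1/N}$. Such slots therefore have rate at most $e^{1/N}q^N$.

A non-calm packet whose first $N$ sensings fail produces on average at least $\sum_{j<N^2}r^{Nj}\ge N^2/2$ of these slots. Such packets thus have rate at most $2e^{1/N}q^N/N^2$. Each goes on to use the dedicated channel with probability $(q+\pi r^N)^{d-N}$. This costs at most $2e^{2/N}/(N^2\ln N)+o(1)$ per slot. Altogether,
$$J^*\le\frac5{N^2\ln N}. \tag{14}$$

**Belief-free policies.** We may assume $J\le1$. Let $\theta=y+u\ge1/d$ and $s=\mathbb Et_1$. A packet lasts $t_1$ slots unless it has a failure, so $1\le\theta s+dz$. For small $q$ this gives
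$$J\ge\theta\ge\frac1{2s}. \tag{15}$$

If a schedule has fewer than $N$ entries, set $t_j=d$ for the missing indices $j\le N$. A packet uses the dedicated channel whenever, for each $j\le N$, the $j$th channel in its round robin order is busy from delay $t_j$ to delay $d$. By (1) and $1-\beta\ge r$, this event has conditional probability at least
$$q^Nr^{Nd}\,(1-r^{t_1})\,e^{\kappa(t_1+\dots+t_N)}. \tag{16}$$
Note that $1-r^{t_1}\ge\kappa t_1/2$, because $\kappa t_1\le1$.

Call a schedule *good* if $t_{\lceil N/2\rceil}\le T_0:=40N^2\ln N$. Since $T_0<d$, a good schedule has at least $\lceil N/2\rceil$ entries. For any other schedule the exponential in (16) is at least $N^{20}$. As $J\le1$ and $\theta\ge N^{-3}$, a schedule is good with probability at least $1-N^{-13}$.

Let $n=\lfloor N/\ln^3N\rfloor$. Let $a_j$ be the age of the $j$th most recent failure, taken infinite if there is none. Put $R_i=r^{a_1+\dots+a_i}$ and $R_0=1$. For $i<N$, these $i$ failures are the last observations of $i$ distinct channels. Thus $\pi^iR_i$ is at most the conditional probability that at least $i$ channels are busy. In every slot,
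$$\mathbb E[\rho^iR_i]\le2^N. \tag{17}$$

Sum $\rho^iR_i$ over the slots in which a packet is sent, and let $x_i$ be the expected value of this sum per slot. We take all limits along one subsequence of horizons. Then $x_0=\theta$.

The channels of the last $n$ failures come last in the round robin order. If such a channel has age $a_j$ and is first sensed at delay $t$, its factor in the probability bounded in (16) is at least
$$q(1+\rho r^{a_j+t})\,r^{d-t}\ge qr^d(1+\rho r^{a_j}).$$
Also $\prod_{j\le n}(1+\rho r^{a_j})\ge\sum_{i\le n}\rho^iR_i$. The other $N-n\ge N/2$ channels have $t_j\ge t_1$. The schedule is independent of the past, so Jensen's inequality gives
$$J\ge\frac1{\ln N}\Bigl(\sum_{i=0}^nx_i\Bigr)\frac{\kappa s}2\,e^{s/(2N^2)}. \tag{18}$$

We now bound $\sum x_i$ from below. Fix $1\le i\le n$ and let $\varepsilon=\mathbb E(1-r^{t_1})\ge\kappa/2$. Give each sensing the weight $\rho^iR_i$, computed in that slot from the earlier failures only. A success contributes its weight to $x_i$. After a failure the weight equals $\rho^iR_{i+1}$, so by (17) failures carry a weight of at most $2^N/\rho=o(1)$ per slot.

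First sensings carry the weight $x_i\,\mathbb Er^{it_1}\ge x_i(1-i\varepsilon)$ per slot. For $1\le j\le i$, a packet with a good schedule reaches its $(j+1)$th sensing with probability at least $q^j(1-r^{t_1})$. There $R_i$ is at least $r^{nT_0}$ times the value of $R_{i-j}$ when the previous packet was sent. Hence
$$x_i\ge x_i(1-i\varepsilon)+\pi^nr^{nT_0}(\varepsilon-N^{-13})\sum_{j<i}x_j-o(1).$$

We have $r^{nT_0}\ge1-40/\ln^2N$. With $\chi=1-1/\ln N$, for large $N$ and small $q$ we obtain $x_i\ge(\chi/i)\sum_{j<i}x_j-o(1)$. Since $1+\chi/i\ge(1+1/i)^\chi$, induction gives
$$\sum_{i=0}^nx_i\ge\theta(n+1)^\chi-o(1)\ge\frac{\theta n}3 .$$

By (15) and (18),
$$J\ge\max\left\{\frac1{2s},\ \frac{e^{s/(2N^2)}}{24N^2\ln^4N}\right\}.$$
We use the first term if $s\le8N^2\ln\ln N$ and the second otherwise. In both cases $J\ge1/(16N^2\ln\ln N)$ for large $N$. Comparison with (14) completes the proof. ∎

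## References

[1] O. Habachi, Y. Hayel and R. El-Azouzi, "Optimal energy-delay tradeoff for opportunistic spectrum access in cognitive radio networks," arXiv:1610.00044.

[2] Q. Zhao, B. Krishnamachari and K. Liu, "On myopic sensing for multi-channel opportunistic access: structure, optimality, and performance," arXiv:0712.0035.

[3] S. H. A. Ahmad, M. Liu, T. Javidi, Q. Zhao and B. Krishnamachari, "Optimality of myopic sensing in multichannel opportunistic access," arXiv:0811.0637.

[4] S. Guha, K. Munagala and P. Shi, "Approximation algorithms for restless bandit problems," arXiv:0711.3861.

[5] C.-p. Li and M. J. Neely, "Exploiting channel memory for multi-user wireless scheduling without channel measurement: capacity regions and algorithms," arXiv:1003.2675.

[6] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.

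[7] J. D. Esary, F. Proschan and D. W. Walkup, "Association of random variables, with applications," *Ann. Math. Statist.*, vol. 38, 1967.
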